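# What Can Be Framed from Left to Right? Sequentiality in Implicit Dynamic Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verifiers for implicit dynamic frames require assertions to be self-framing, and enforce this with a check that reads them from left to right. Parkinson and Summers formalised both the property and the check for a fragment of Chalice built from equalities, disequalities, fractional permissions, separating conjunction and guarded implication. We ask which self-framing assertions of this fragment can be rewritten so as to pass the check. We prove that they are exactly the *sequential* ones, and that recognising them is coNP-complete. For every other self-framing assertion, the Chalice encoding of inhale that Parkinson and Summers analysed is unsound on all equivalent assertions of the fragment.

We then measure the cost of passing the check, for assertions that demand at most $k$ locations in any state. With a fixed number of variables, a sequential assertion of size $n$ can be rewritten in size $n^{O(k)}$, and an exponent linear in $k$ is necessary. Every self-framing assertion of the fragment, whatever its size, can be made to pass the check using an existentially quantified ghost variable of $k\log_2\log_2 k+O(k)$ bits, and $\Omega(k)$ bits can be necessary. The upper bound uses the Park–Pham theorem.

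## 1. Introduction

Implicit dynamic frames (IDF) [18] is a specification logic in which permission to a heap location is stated separately from facts about its contents. It underlies the verifiers Chalice [13] and Viper [14]. An IDF assertion is only useful in a contract if it is *self-framing*: the permissions that it requires must protect its truth from interference by other threads.

Parkinson and Summers [17] gave IDF a direct semantics, and with it two notions of self-framing. The semantic notion says that truth survives any change to unreadable locations. The syntactic notion, modelled on Chalice, says that each heap access is preceded by a permission to make it. They proved Chalice's verification conditions for inhale correct under the syntactic notion. They also noted that it is the stricter one, since it rejects $x.f=5 * acc(x.f,1)$. That example is repaired by swapping two conjuncts, which suggests that the check only constrains how an assertion is written.

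In this paper, we ask whether this is so. *Can every self-framing assertion be rewritten to pass the check? If not, which ones can, and what does it cost to handle the rest?* To our knowledge these questions have not been considered.

The gap between the two notions turns out to be the gap between *stable* and *sequential* functions in denotational semantics [4, 12]. A self-framing assertion determines which locations it owns from the contents of those same locations. The check additionally requires that they can be discovered one at a time, without ever inspecting a location that is not owned.

**Outline.** We first recall the logic and give a self-framing assertion that cannot be repaired (§2). We then introduce sequentiality, and a general construction of assertions that pass the check (§3). We use these to characterise what the check accepts up to equivalence (§4), and to bound the cost of repair (§5). We finish with related work (§6) and consequences for verifier design (§7).

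The contributions of this paper, all for the Chalice fragment of [17], are as follows:

- We show that four properties of a self-framing assertion coincide: being sequential, having an equivalent that passes the check, having an equivalent in the restricted separation logic of [17], and having an equivalent that Chalice's encoding inhales soundly (Theorem 4.3).
- We show that deciding whether an assertion has an equivalent that passes the check is coNP-complete (Theorem 4.4).
- We bound the size of that equivalent, and show that it must sometimes be $2^{\Omega(\sqrt n)}$ for an assertion of size $n$ (Theorem 5.1).
- We show that every self-framing assertion demanding at most $k\ge2$ locations is a disjunction of $(O(\log k))^k$ assertions that pass the check. For even $k$, at least $(3/2)^{k/2}$ disjuncts can be necessary (Theorem 5.4).

## 2. Background and Motivation

### 2.1. Chalice Assertions

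*Values* are object identifiers, integers and $\mathtt{null}$. A *location* is a pair $(v,f)$ of a value, its *receiver*, and a field. The equations of [17] apply the heap to arbitrary expressions, so we allow any value as a receiver.

A *heap* $H$ maps all locations to values, a *mask* $P$ maps all locations to rationals in $[0,1]$, and an *environment* $\sigma$ maps variables to values. We write $rds(P)$ for the locations with positive permission, $\emptyset$ for the zero mask, and $\subseteq$ for the pointwise order. If the pointwise sum of $P$ and $P'$ is a mask, we write $P\perp P'$ and denote the sum by $P*P'$. We write $H\equiv_P H'$ if the two heaps agree on $rds(P)$.

**Definition 2.1** (Chalice Assertions [17]). With $n$ an integer and $0<\pi\le1$ rational,

$$
\begin{aligned}
E&::=x\mid n\mid \mathtt{null}\mid E.f\\
B&::=E=E\mid E\ne E\mid B*B\\
p&::=B\mid acc(E.f,\pi)\mid p*p\mid B\to p .
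\end{aligned}
$$

Expressions and guards $B$ are evaluated in $(H,\sigma)$ in the usual way, with $*$ read as conjunction. The judgement $H,P,\sigma\models p$ holds:

- for $B$, if $B$ is true;
- for $acc(E.f,\pi)$, if $P$ gives at least $\pi$ to the location that $E.f$ denotes;
- for $p_1*p_2$, if $P=P_1*P_2$ with $H,P_i,\sigma\models p_i$ for $i=1,2$;
- for $B\to p$, if $B$ is false or $p$ holds [17, Lemma 3.18].

Unless we say otherwise, "assertion" means an assertion of this grammar. Its *size* is its number of symbols, and its *constants* are the integers and $\mathtt{null}$ that occur in it. We write $\mathsf{true}$ for $0=0$, $\mathsf{false}$ for $0\ne0$, and $\circledast$ for an iterated $*$. Assertions are *equivalent* if they hold in the same states.

The full logic of [17] also has $\wedge$, $\vee$, $\exists$, points-to predicates and a magic wand. Call $P'$ *minimal* for $A$ in $(H',\sigma)$ if $H',P',\sigma\models A$, and $A$ fails for every $P''\subseteq P'$ with $rds(P'')\subsetneq rds(P')$. Then $H,P,\sigma\models A\mathbin{-\!\!*}A'$ means that $H',P*P',\sigma\models A'$ whenever:

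- $P'\perp P$;
- $H'$ differs from $H$ only on $rds(P')\setminus rds(P)$; and
- $P'$ is minimal for $A$ in $(H',\sigma)$.

### 2.2. Two Notions of Self-Framing

**Definition 2.2** (Self-Framing and Admissibility [17]). A formula $A$ is *self-framing* if $H,P,\sigma\models A$ and $H'\equiv_P H$ imply $H',P,\sigma\models A$.

Let $\mathsf{sf}$ be true on variables and constants. Writing $acc(E.f,\_)$ for positive permission, set

$$
\begin{aligned}
\mathsf{sf}(E.f)&=\mathsf{sf}(E)\wedge acc(E.f,\_)\\
\mathsf{sf}(E=E')=\mathsf{sf}(E\neq E')&=\mathsf{sf}(E)\wedge\mathsf{sf}(E')\\
\mathsf{sf}(B_1*B_2)&=\mathsf{sf}(B_1)\wedge(B_1\to\mathsf{sf}(B_2))\\
\mathsf{sf}(acc(E.f,\pi))&=\mathsf{sf}(E)\\
\mathsf{sf}(B\to p)&=\mathsf{sf}(B)\wedge(B\to\mathsf{sf}(p))\\
\mathsf{sf}(p_1*p_2)&=\mathsf{sf}(p_1)\wedge(p_1\mathbin{-\!\!*}\mathsf{sf}(p_2)).
\end{aligned}
$$

An assertion $p$ is *syntactically self-framing*, or *admissible* for short, if $\mathsf{sf}(p)$ holds in every state.

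### 2.3. An Assertion with No First Location

Consider three flags arranged in a ring, and a thread that owns the two flags at the rising edge. With indices taken modulo 3, define

$$
\begin{aligned}
G(x)={}&\mathop{\circledast}_{i=1}^{3}\Big((x.f_i=0 * x.f_{i+1}\ne0)\to\big(acc(x.f_i,1)*acc(x.f_{i+1},1)\big)\Big)\\
&*\big((x.f_1=0*x.f_2=0*x.f_3=0)\to\mathsf{false}\big)\\
&*\big((x.f_1\ne0*x.f_2\ne0*x.f_3\ne0)\to\mathsf{false}\big).
\end{aligned}
$$

In every heap, exactly one of the five guards is true. In a satisfying state it is one of the first three, and both flags that it mentions are owned. Interference cannot falsify that guard, so $G(x)$ is self-framing.

However, each flag is unowned in some satisfying state, so there is no flag that a left-to-right assertion could acquire first. This is the pattern of Berry's "Gustave" function [4]. We will show that obstructions of this kind are the only ones.

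## 3. Footprints and Sequentiality

### 3.1. Runs

We begin by describing admissibility operationally.

**Definition 3.1** (Runs). The *run* of $p$ on $(H,\sigma)$ from $P$ maintains a mask, initially $P$.

- To evaluate $E.f$, it evaluates $E$ to a value $v$ and then *reads* $(v,f)$. Guards are evaluated from left to right, stopping at the first false conjunct.
- For an assertion $B$, it evaluates $B$, and *fails* if $B$ is false.
- For $acc(E.f,\pi)$, it evaluates $E$ to $v$ and *acquires* $(v,f)$, adding $\pi$ to the mask there. It fails if the result exceeds 1.
- For $p_1*p_2$, it runs $p_1$ and then $p_2$.
- For $B\to p$, it evaluates $B$, and runs $p$ if $B$ is true.

A run *succeeds* if it does not fail. It is *safe* if every location has positive permission at the moment it is read. The *demand* $d_p(H,\sigma)$ is the final mask of the run from $\emptyset$, and is undefined if that run fails.

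We use two immediate facts. The first is *locality*: two runs that differ only in their heaps coincide until they read a location at which the heaps differ. The second is that increasing the initial mask can only make a run fail earlier, and so preserves safety.

**Lemma 3.2** (Demands). *Write $d=d_p(H,\sigma)$.*

1. *$H,P,\sigma\models p$ if and only if $d$ is defined and $d\subseteq P$.*
2. *The run from $P$ succeeds if and only if $d$ is defined and $d\perp P$. It then ends in $P*d$.*
3. *$P'$ is minimal for $p$ in $(H,\sigma)$ if and only if $d$ is defined, $d\subseteq P'$ and $rds(d)=rds(P')$.*

*Proof.* Parts (1) and (2) follow by induction on $p$, since the demand of $p_1*p_2$ is the sum of the two demands when that sum is a mask. Part (3) follows from (1). ∎

In particular, equivalent assertions have the same demands.

**Lemma 3.3** (Admissibility is Safety). *An assertion is admissible if and only if all its runs from $\emptyset$ are safe.*

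*Proof sketch.* By induction, $\mathsf{sf}(p)$ holds in $(H,P,\sigma)$ exactly when the run from $P$ is safe on every $H'\equiv_P H$. (Full proof in Appendix A.)

By locality and Lemma 3.2, it follows that admissible assertions are self-framing.

### 3.2. Footprints and Knots

**Definition 3.4** (Footprints and Width). If $d_p(H,\sigma)$ is defined, the restriction of $H$ to $rds(d_p(H,\sigma))$ is a *footprint of $p$ at $\sigma$*. The *width* of $p$ is the greatest number of locations in any of its footprints, or 0 if it has none.

A footprint is thus a finite partial map from locations to values, and the width of an assertion is at most its size. Two partial maps *conflict* if they give different values to some location.

A permutation $\theta$ of the values acts on locations by $\theta(v,f)=(\theta v,f)$. It therefore acts on heaps, masks, footprints and environments.

**Lemma 3.5** (Properties of Footprints). *Let $p$ be self-framing, and fix $\sigma$.*

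1. *All heaps extending a footprint $c$ have the same demand $d_c$, and $rds(d_c)=\operatorname{dom}c$.*
2. *Distinct footprints conflict.*
3. *Suppose that $\theta$ fixes the constants of $p$, and that $\sigma'$ agrees with $\theta\sigma$ on the variables of $p$. Then $c\mapsto\theta c$ is a bijection from the footprints at $\sigma$ to those at $\sigma'$, and $d_{\theta c}=\theta d_c$.*

(See Appendix A for the proof.)

**Definition 3.6** (Knots and Sequentiality). A *knot* of a self-framing assertion is a set $K$ of at least two footprints, all at the same $\sigma$, such that every location in the domain of all members has the same value in all members. The partial map $\bigcap K$ is its *core*. An assertion is *sequential* if it is self-framing and has no knot.

Within a knot, every location that could help to tell the members apart is missing from one of them. For example, if $\sigma(x)=o$, then $G(x)$ has the three footprints

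$$c_i=\{(o,f_i)\mapsto0,\ (o,f_{i+1})\mapsto1\}\qquad(i=1,2,3).$$

These form a knot with empty core.

### 3.3. Building Admissible Assertions

An admissible assertion can only mention a location through values that it has already seen, and can only compare those values for equality. We now describe the information available to it. Throughout this subsection, $p$ is self-framing and has width at most $k$.

**Definition 3.7** (Schedules and Nodes). A *schedule* is a list $S=(E_1.f_1,\dots,E_j.f_j)$ with $j\le k$. Each $f_i$ is a field of $p$, and each $E_i$ is a variable of $p$, a constant of $p$ or an earlier entry. The *names* of $S$ are its entries together with the variables and constants of $p$.

A *type* for $S$ is a satisfiable guard $\tau$ consisting of one literal, $E=E'$ or $E\ne E'$, for each pair of names. We require that $\tau$ forces the entries to denote distinct locations. We call $(S,\tau)$ a *node*.

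Given $(H,\sigma)$ satisfying $\tau$, let $h$ be the restriction of $H$ to the locations denoted by the entries.

- A value is *known* if it is the value of a name.
- A footprint at $\sigma$ is *live* if it extends $h$.
- The *frontier* is the finite set of locations outside $\operatorname{dom}h$ that have a known receiver and a field of $p$.

The node is *dead* if no footprint is live, *closed* if $h$ is itself a footprint, and *open* otherwise.

Suppose that $(H',\sigma')$ also satisfies $\tau$. Matching up the values of the names gives a finite injection that fixes the constants of $p$. It extends to a permutation of the values, which carries $h$ and the frontier to their counterparts. By Lemma 3.5(3), it does the same for the live footprints and their demands.

The classification of a node therefore does not depend on $(H,\sigma)$. Likewise, we may choose frontier locations for one $(H,\sigma)$, write them as expressions $E.f$ with $E$ a name, and use these expressions for every pair satisfying $\tau$.

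**Lemma 3.8** (Frontiers). *At an open node:*

1. *any two live footprints, equal or not, have a frontier location in common;*
2. *if $p$ is sequential, some frontier location lies in the domain of every live footprint.*

*Proof.* A permutation that fixes the known values maps live footprints to live footprints, by Lemma 3.5(3). Since there are infinitely many values, such a permutation can move the unknown values of a footprint away from any given finite set.

(1) Let $c$ and $c'$ be live. Choose such a permutation $\theta$ so that $\theta c$ and $c'$ mention no common unknown value. A location common to $\theta c$ and $c'$ has a known receiver. It is therefore fixed by $\theta$, and lies in $\operatorname{dom}c$ as well.

Suppose that none of these locations is on the frontier. Then they all lie in $\operatorname{dom}h$, so $\theta c$ and $c'$ do not conflict. By Lemma 3.5(2), $\theta c=c'$. Every location of $c'$ is then common to both, so $c'=h$. This contradicts openness.

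(2) Some location $\ell\notin\operatorname{dom}h$ is common to all live footprints. If there is only one live footprint, this holds because it differs from $h$. If there are several, they do not form a knot, so they disagree at some common location, and that location cannot lie in $\operatorname{dom}h$.

If the receiver of $\ell$ were unknown, a suitable permutation would produce a live footprint that does not mention it. Hence $\ell$ is on the frontier. ∎

Let $\lambda\geq1$ be an integer. A *$\lambda$-cover* of an open node is a family $\mathcal G$ of non-empty subsets of the frontier such that the domain of every live footprint includes a member of $\mathcal G$, and

$$\sum_{T\in\mathcal G}\lambda^{-|T|}\le1 .$$

**Lemma 3.9** (Construction from Covers). *If every open node has a $\lambda$-cover, then $p$ is equivalent to a disjunction of $\lambda^k$ admissible assertions.*

*Proof.* Fix a rational $0<\varepsilon<1$ smaller than every permission in $p$. Let $P_h$ be the mask that gives $\varepsilon$ to $\operatorname{dom}h$ and 0 elsewhere. For each node with $j$ entries, we define assertions $q_i^{S,\tau}$ for $1\le i\le\lambda^{k-j}$. For every $(H,\sigma)$ satisfying $\tau$, their runs from $P_h$ will have these properties:

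- **(a)** every run is safe;
- **(b)** if a run succeeds, then $d_p(H,\sigma)$ is defined and is its final mask;
- **(c)** if $H$ extends a live footprint, some run succeeds.

We proceed by downward induction on $j$. Note that evaluating a name reads only locations in $\operatorname{dom}h$.

*Dead nodes.* Take every $q_i^{S,\tau}$ to be $\mathsf{false}$.

*Closed nodes.* Take every $q_i^{S,\tau}$ to be $\circledast_{l\le j}\,acc(E_l.f_l,\pi_l-\varepsilon)$, where $\pi_l$ is the permission that $d_h$ gives to the $l$th entry. The run is safe and ends in $d_h$, which is $d_p(H,\sigma)$ by Lemma 3.5(1).

*Open nodes.* Live footprints strictly extend $h$, so $j<k$. Take a $\lambda$-cover $\mathcal G$, and discard its members of size greater than $k-j$, since no live footprint includes them. Write each remaining $T$ as a list of expressions, and let $S_T$ be $S$ followed by that list. For $1\le i\le\lambda^{k-j-|T|}$, form

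$$\Big(\mathop{\circledast}_{E.f\in T}acc(E.f,\varepsilon)\Big)*\mathop{\circledast}_{\tau'}\big(\tau'\to q_i^{S_T,\tau'}\big),\tag{3.1}$$

where $\tau'$ ranges over the types for $S_T$ that extend $\tau$. This gives $\sum_T\lambda^{k-j-|T|}\le\lambda^{k-j}$ assertions. We pad the list with $\mathsf{false}$.

Let $h'$ be the restriction of $H$ to $\operatorname{dom}h\cup T$. The first part of (3.1) safely takes the mask to $P_{h'}$. The guards $\tau'$ read only $\operatorname{dom}h'$, and exactly one of them is true. So (a) and (b) follow by induction. For (c), choose $T$ inside the domain of the live footprint that $H$ extends. That footprint extends $h'$, and the induction hypothesis applies.

Finally, for $1\le i\le\lambda^k$, let $p_i=\circledast_\tau(\tau\to q_i^{(),\tau})$, where $\tau$ ranges over the types for the empty schedule. Each $p_i$ is admissible, by (a) and Lemma 3.3. By (b), (c) and Lemma 3.2, their disjunction is equivalent to $p$. ∎

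## 4. Verification Conditions and the Check

### 4.1. Characterisation

One might hope to accept $G(x)$ by improving the check while leaving the verification conditions alone. We show that this is impossible, even if $G(x)$ is first rewritten.

A *havocing run* is like a run, except that acquiring a location with zero current permission also overwrites its contents with an arbitrary value. The weakest pre-condition that Chalice computes for $\mathtt{inhale}\ q$ and a post-condition $A$ [17, Figure 1] says exactly that every successful havocing run of $q$ ends in a state satisfying $A$. Failing runs correspond to false assumptions. The intended weakest pre-condition is $q\mathbin{-\!\!*}A$.

**Definition 4.1** (Sound Inhaling). An assertion $q$ is *inhaled soundly* if, in every state and for every separation logic assertion $A$ [17, Definition 2.1], Chalice's weakest pre-condition implies $q\mathbin{-\!\!*}A$.

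We use two results of Parkinson and Summers.

- For admissible $q$, the two pre-conditions are equivalent [17, Corollary 4.13].
- Every assertion of *restricted separation logic* has an admissible equivalent [17, Lemma 5.5 and the proof of Theorem 5.6].

Restricted separation logic has the following grammar, in which the expressions $e$ and guards $b$ do not mention the heap:

$$a::=b\mid e.f\overset{\pi}{\mapsto}e\mid a*a\mid b\to a\mid\exists v.\ e.f\overset{\pi}{\mapsto}v*a .$$

**Lemma 4.2** (Leaving the Core). *Let $K$ be a knot of a self-framing $q$ at $\sigma$, with core $h$, and let $H$ extend $h$. The run of $q$ on $(H,\sigma)$ from $\emptyset$ has a first step at which it fails or acquires a location outside $\operatorname{dom}h$. There is $c\in K$ such that this step fails or acquires a location outside $\operatorname{dom}c$.*

*Proof.* If there were no such step, $H$ would have a footprint contained in $h$. This footprint would conflict with no member of $K$, and so would equal all of them, which is impossible.

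By the definition of a knot, each location outside $\operatorname{dom}h$ is omitted by some $c\in K$. If the step is a failure, any $c\in K$ will do. ∎

We call this step the *critical step*.

**Theorem 4.3** (Characterisation). *For a self-framing assertion $p$, the following are equivalent:*

1. *$p$ is equivalent to an admissible assertion;*
2. *$p$ is equivalent to an assertion of restricted separation logic;*
3. *$p$ is equivalent to an assertion that is inhaled soundly;*
4. *$p$ is sequential.*

*Proof.* The implications (2)⇒(1) and (1)⇒(3) are the two results just quoted.

**(4)⇒(1) and (2).** By Lemma 3.8(2), every open node has a 1-cover consisting of one singleton. Lemma 3.9 with $\lambda=1$ gives (1).

The assertion constructed there can also be written in restricted separation logic. In (3.1), replace $acc(E.f,\varepsilon)*\cdots$ by $\exists v.\ e.f\overset{\varepsilon}{\mapsto}v*\cdots$. Here $e$ is the variable or constant standing for the name $E$, and the fresh variable $v$ stands for the name $E.f$ from then on. At a closed node, replace each $acc(E.f,\pi)$ by the corresponding $e.f\overset{\pi}{\mapsto}v$. This gives (2).

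**(3)⇒(4).** Let $q$ be equivalent to $p$, so that it is self-framing and has the same footprints. Suppose that there is a knot at $\sigma$, and take $h$, $H$ and $c$ as in Lemma 4.2. Let $\delta$ be the least permission occurring in $q$. One occurs, because a knot contains a non-empty footprint.

Write $c=\{(v_i,g_i)\mapsto w_i\}_i$. Take variables $y_i,z_i$ that do not occur in $q$. We may assume that $\sigma(y_i)=v_i$ and $\sigma(z_i)=w_i$. With $f$ ranging over the fields of $q$, let

$$A=\bigvee_f\exists y.\,\exists z.\ \Big(y.f\overset{\delta}{\mapsto}z\ \wedge\bigwedge_{i:\,g_i=f}(y\ne y_i\vee z\ne z_i)\Big).$$

Reading $e\ne e'$ as $e=e'\to0=1$, this is a separation logic assertion. It says that we hold at least $\delta$ of some location that $c$ either omits or maps to a different value.

First, $q\mathbin{-\!\!*}A$ is false in $(H,\emptyset,\sigma)$. To see this, overwrite $H$ with $c$ and add the mask $d_c$. By Lemmas 3.5(1) and 3.2(3), this mask is minimal for $q$. The resulting state falsifies $A$.

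Second, Chalice's pre-condition is true in $(H,\emptyset,\sigma)$. Suppose that a successful havocing run ended in a state falsifying $A$. An acquired location keeps at least $\delta$ permission, and is never overwritten again. So this run acquires only locations of $c$, and every havoc returns the value prescribed by $c$.

On $\operatorname{dom}h$, those values are already in $H$. The havocing run therefore coincides with the ordinary run on $H$ as far as the critical step. There it fails or acquires a location outside $\operatorname{dom}c$, which is a contradiction.

Thus $q$ is not inhaled soundly. ∎

The implication (1)⇒(4) can also be seen directly. A safe run reads only $\operatorname{dom}h$ before the critical step. By locality, the same step occurs on a heap extending $c$, where the run must succeed and acquire only $\operatorname{dom}c$.

### 4.2. Deciding Sequentiality

Theorem 4.3 replaces a search over all equivalent assertions by a search for a knot, and knots can be taken to be small.

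**Theorem 4.4** (Complexity). *Deciding whether an assertion has an admissible equivalent is coNP-complete. It remains coNP-hard for inputs that are promised to be self-framing.*

*Proof sketch.* Every knot of an assertion of width $k$ contains a knot with at most $k+1$ members. For hardness, we conjoin $G(x)$ with a propositional formula. (Full proof in Appendix A.)

## 5. The Cost of Passing the Check

### 5.1. Rewriting Sequential Assertions

Even when an admissible equivalent exists, it may be too large to write down.

**Theorem 5.1** (Size of Admissible Equivalents).

1. *A sequential assertion of size $n$ and width $k$, with $t$ variables, has an admissible equivalent of size $O(n^4(2n)^{k+t})$.*
2. *For all $m\ge1$ and $b\ge2$, there is a sequential assertion with one variable, width at most $3m+1$ and size $O(m^2b^2)$, every admissible equivalent of which has at least $b^m$ distinct subexpressions.*

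Fixing $m$ gives a lower bound of $\Omega(n^{(k-1)/6})$ for width $k=3m+1$, so the exponent in (1) must be linear in $k$. Fixing $b=2$ gives a lower bound of $2^{\Omega(\sqrt n)}$.

*Proof.* **(1)** Consider the construction of Lemma 3.9 with singleton covers. A schedule has at most $2n$ names. The empty schedule has at most $(2n)^t$ types, and a type has at most $2n$ extensions when one entry is added. So the construction visits at most $(k+1)(2n)^{k+t}$ nodes. Each contributes $O(n^3)$ symbols.

**(2)** We use one variable $r$, and distinct fields $s_i$, $u^0_i$, $u^1_i$ (for $1\le i\le m$), $f_1,\dots,f_b$ and $g$.

The cells $r.s_i$ hold directions $w_i\in\{1,\dots,b\}$. These determine a path, with $o_0=\sigma(r)$ and $o_i=H[o_{i-1},f_{w_i}]$. We call $(o_{i-1},f_{w_i})$ the $i$th *path cell*. The cells $r.u^j_1,\dots,r.u^j_m$ form *sheet $j$*. Our assertion will say that $o_m.g$ holds a bit $j$, and that sheet $j$ lists the path.

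Write $U^j_0=r$ and $U^j_i=r.u^j_i$, and define

$$
\begin{aligned}
R={}&\mathop{\circledast}_{i=1}^m\Big(acc(r.s_i,1)*\big((r.s_i\ne1*\dots*r.s_i\ne b)\to\mathsf{false}\big)\Big),\\
A_j={}&\mathop{\circledast}_{i=1}^m\Big(acc(U^j_i,1)*\mathop{\circledast}_{a=1}^b\big(r.s_i=a\to(acc(U^j_{i-1}.f_a,1)*U^j_{i-1}.f_a=U^j_i)\big)\Big)\\
&*acc(U^j_m.g,1)*U^j_m.g=j .
\end{aligned}
$$

Each $R*A_j$ is admissible, by Lemma 3.3. It has a demand exactly when the directions are in range, the path cells are distinct, sheet $j$ lists $o_1,\dots,o_m$, and $H[o_m,g]=j$. Its footprint then consists of the direction cells, the path cells, $(o_m,g)$ and sheet $j$.

The grammar has no disjunction, so we select between $A_0$ and $A_1$ by finding the first position at which the sheets disagree. Abbreviate $(E=E'\to q)*(E\ne E'\to q')$ by $[E=E'\,?\,q:q']$. For $1\le i\le m$, define

$$
\begin{aligned}
D_{m+1}&=[\,U^0_m.g=0\ ?\ A_0:A_1\,],\\
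D_i&=\Big[\,U^0_i=U^1_i\ ?\ D_{i+1}:\mathop{\circledast}_{a=1}^b\big(r.s_i=a\to[\,U^0_{i-1}.f_a=U^0_i\ ?\ A_0:A_1\,]\big)\Big].
\end{aligned}
$$

Let $p=R*D_1$. It contains $O(mb)$ copies of $A_0$ and $A_1$, each of size $O(mb)$.

*The assertion $p$ is equivalent to $(R*A_0)\vee(R*A_1)$.* When the directions are in range, the guards of $D_1$ select exactly one copy of $A_0$ or $A_1$. So $p$ entails the disjunction.

Conversely, suppose that $R*A_j$ holds. If the sheets agree everywhere, then $U^0_m.g$ has value $j$. If they first differ at position $i$, then $U^0_{i-1}.f_{w_i}$ has value $o_i$, which is the value of $U^0_i$ exactly when $j=0$. In both cases the guards select $A_j$.

It follows that $p$ is self-framing and has width at most $3m+1$.

*The assertion $p$ is sequential.* All members of a knot would contain the direction cells, and so agree on them. By induction on $i$, they would all contain the same $i$th path cell, and agree on it. They would then agree on $(o_m,g)$, which determines the sheet and its contents. So they would all be equal, which is impossible.

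*The lower bound.* Let $q$ be an admissible equivalent of $p$, and fix $w\in\{1,\dots,b\}^m$. Choose distinct object identifiers $o_0,\dots,o_m$. Let $\sigma$ map $r$ to $o_0$, and every other variable to $\mathtt{null}$. Let $H_0$ and $H_1$ hold the directions $w$ and the corresponding path, with *both* sheets listing that path. They differ only in that $H_j[o_m,g]=j$.

The runs of $q$ on these two heaps succeed with different demands. By locality they read $(o_m,g)$, and they coincide until the first such read. Every location acquired up to that point lies in both footprints, and so lies in neither sheet. By safety, only direction cells and path cells have been read so far.

The expression being evaluated is therefore $E.g$, where $E$ reaches $o_m$ by reading only those cells. For $i\ge1$, the value $o_i$ is not the value of any variable or constant, and among those cells it is stored only in the $i$th path cell. The value $o_0$ is stored in none of them, and $r$ is the only variable that denotes it. Hence $E=r.f_{w_1}.\cdots.f_{w_m}$.

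So $q$ contains this expression for each of the $b^m$ words $w$. ∎

### 5.2. Repairing Assertions with Ghost State

A programmer faced with $G(x)$ would add a ghost parameter saying which flags are owned. We now ask how much ghost state is needed in general.

**Definition 5.2** (Number of Cases). Let $\mathit{cases}(p)$ be the least $N\geq1$ such that $p$ is equivalent to a disjunction of $N$ admissible assertions.

This is the number of values over which a ghost variable must range. Given admissible disjuncts $q_1,\dots,q_N$ and a fresh variable $z$, the assertion

$$q=\big((z\ne1*\dots*z\ne N)\to\mathsf{false}\big)*\mathop{\circledast}_{i=1}^N(z=i\to q_i)$$

is admissible, and $\exists z.\,q$ is equivalent to $p$. Conversely, substituting the $N$ values of a ghost variable into an admissible assertion gives $N$ admissible disjuncts. So $\log_2\mathit{cases}(p)$ measures the ghost state in bits.

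Lemma 3.8(1) already gives a bound that is independent of the size of $p$. The frontier locations of any one live footprint, taken as singletons, form a $k$-cover. Hence $\mathit{cases}(p)\le k^k$ for width $k\ge1$. We can do much better by letting the ghost state name several locations at once.

Let $X$ be a finite set, and let $\mathcal F\subseteq2^X$ be upward closed and different from $\emptyset$ and $2^X$.

- The *threshold* $\rho_c(\mathcal F)$ is the value of $\rho$ for which a random subset of $X$, containing each element independently with probability $\rho$, lies in $\mathcal F$ with probability $1/2$.
- The family $\mathcal F$ is *$\rho$-small* if there is $\mathcal G\subseteq2^X$ such that every member of $\mathcal F$ includes a member of $\mathcal G$, and $\sum_{T\in\mathcal G}\rho^{|T|}\le1/2$.

**Theorem 5.3** (Park and Pham [16, Theorem 1.1]). *There is an absolute constant $\kappa$ with the following property. If $k\ge2$ and the minimal members of $\mathcal F$ have size at most $k$, then $\mathcal F$ is $\rho$-small for every $0<\rho\le\rho_c(\mathcal F)/(\kappa\log_2k)$.*

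**Theorem 5.4** (Ghost State).

1. *Every self-framing assertion $p$ of width at most $k$, where $k\ge2$, satisfies $\mathit{cases}(p)\le\lceil2\kappa\log_2k\rceil^{\,k}$.*
2. *For every $m\geq1$, there is a self-framing assertion $p$ of width $2m$ and size $O(m)$ with $\mathit{cases}(p)\ge(3/2)^m$.*

*Thus $k\log_2\log_2k+O(k)$ ghost bits always suffice, and for even $k$ more than $0.29k$ bits can be necessary.*

*Proof.* **(1)** Let $\lambda=\lceil2\kappa\log_2k\rceil$, and consider an open node with frontier $X$. Let $\mathcal F$ be the upward closure in $2^X$ of the sets $X\cap\operatorname{dom}c$, for $c$ live. This family is non-empty, and its minimal members have size at most $k$.

By Lemma 3.8(1), any two members of $\mathcal F$ intersect. So $\mathcal F$ does not contain the empty set, and it never contains both a set and its complement. A uniformly random subset of $X$ therefore lies in $\mathcal F$ with probability at most $1/2$, which gives $\rho_c(\mathcal F)\ge1/2$.

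By Theorem 5.3, $\mathcal F$ is $(1/\lambda)$-small. The witnessing family cannot contain the empty set, which would contribute 1 to the sum. It is therefore a $\lambda$-cover, and Lemma 3.9 gives the result.

**(2)** Let $p=G(x_1)*\dots*G(x_m)$. It is self-framing, because $*$ preserves self-framing. Let $\sigma$ map the $x_i$ to distinct objects. For $w\in\{1,2,3\}^m$, let $c_w$ be the footprint that places the pattern $c_{w_i}$ of §3.2 on the object $\sigma(x_i)$, for each $i$.

Suppose that $p$ is equivalent to $q_1\vee\dots\vee q_N$, with every $q_l$ admissible. Each $c_w$ is a footprint of some $q_l$. Indeed, on a heap extending $c_w$, some $q_l$ holds with mask $d_{c_w}$. Its demand cannot be smaller than $d_{c_w}$, because $q_l$ entails $p$.

Let $W_l$ be the set of words $w$ for which $c_w$ is a footprint of $q_l$. Consider any $W\subseteq W_l$ with at least two elements.

- If coordinate $i$ takes one value on $W$, the corresponding footprints are identical on $\sigma(x_i)$.
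- If it takes three values, no location of $\sigma(x_i)$ is common to all of them.

By Theorem 4.3, $q_l$ has no knot. So some coordinate takes exactly two values on $W$. Splitting $W$ on that coordinate gives two sets, each with fewer non-constant coordinates. Induction on the number of non-constant coordinates now gives $|W_l|\le2^m$.

The sets $W_l$ cover all $3^m$ words, so $N\ge(3/2)^m$. ∎

## 6. Related Work

The closest work is that of Parkinson and Summers [17], from which we take the logic, both notions of self-framing and the verification conditions. They show that admissibility is sufficient for correct inhaling, and that restricted separation logic maps into admissible assertions. Theorem 4.3 gives converses to both results, up to equivalence, for self-framing assertions. Their Remark 4.14 gives one assertion that is inhaled incorrectly, but reordering repairs it. Dardinier et al. [9] use semantic self-framing in their foundations for translational verifiers. Jost and Summers [11] use ghost fields to translate VeriFast predicates into IDF. We know of no earlier characterisation of what the check can express, or bounds on the cost of satisfying it.

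The distinction between stability and sequentiality is classical [4, 12]. Our knots adapt the linear coherence of Bucciarelli and Ehrhard [6], who characterised first-order sequentiality by its preservation. The idea behind the equivalence of (1) and (4) in Theorem 4.3 is theirs. Our setting additionally requires a finite assertion that names locations through pointers and tests only equality. Bucciarelli [5] compares non-sequential functions by relative definability, whereas Theorem 5.4 counts the sequential pieces needed to cover one.

A family of pairwise conflicting footprints is an unambiguous DNF over a large alphabet. Query complexity has strong separations between such DNFs and decision trees or other certificates [10, 3, 15]. The decision trees studied there may query any variable. An admissible assertion may query only locations in the footprint, a discipline resembling the thrifty branching programs of Cook et al. [8].

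The two sheets in Theorem 5.1 are inspired by the cheat sheets of Aaronson, Ben-David and Kothari [1]. Checking the first point of disagreement is the standard device of refereed computation [7]. The fact that intersecting families of $k$-sets are concentrated at scale $1/\log k$ goes back to Alweiss, Lovett, Wu and Zhang [2]. We use the covering form supplied by Park and Pham [16].

## 7. Extensions and Applications

**Choosing where to havoc.** Parkinson and Summers ask what theoretical difference it makes to move the havocs in Chalice's encoding [17, §7]. Our results identify one difference. Consider an encoding that havocs all unreadable locations once, before inhaling, and then performs an ordinary run.

**Proposition 7.1.** *Let $p$ be a self-framing assertion, and let $A$ be a self-framing formula of the full logic. Then $H,P,\sigma\models p\mathbin{-\!\!*}A$ if and only if, for every $H'\equiv_PH$, the run of $p$ on $(H',\sigma)$ from $P$ fails or ends in a state satisfying $A$.*

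*Proof.* By [17, Lemma 3.19(2b)], a wand between self-framing formulas holds exactly when $H',P*P',\sigma\models A$ for all $H'\equiv_PH$ and $P'\perp P$ with $H',P',\sigma\models p$. Truth is preserved by increasing the mask [17, Proposition 3.13]. So, by Lemma 3.2(1), it suffices to consider $P'=d_p(H',\sigma)$. Now apply Lemma 3.2(2). ∎

Separation logic assertions are self-framing [17, Corollary 3.21]. For such post-conditions, this encoding is therefore exact on every self-framing assertion, including $G(x)$. Havocing on acquisition can be sound only for the sequential ones. A verifier that havocs in advance could thus inhale the assertions of §5 as written, with neither the growth in size nor the ghost state.

**Sharper bounds.** Our bounds on ghost state differ by a factor of order $\log\log k$. We do not know whether $O(k)$ bits always suffice. In terms of size alone, the worst-case cost of rewriting lies between $2^{\Omega(\sqrt n)}$ and $2^{O(n\log n)}$, and we have not closed this gap either.

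**Richer assertion languages.** We have treated only the fragment of Definition 2.1. Our construction relies on bounded width and on invariance under permutations of values. Recursive predicates remove the first property, and arithmetic removes the second. Extending the characterisation to these features remains open.

## Appendix A. Proofs

**Lemma 3.3** (Admissibility is Safety).

*Proof.* Safety from $\emptyset$ implies safety from every mask. It therefore suffices to prove the following claim, by induction on $p$:

> $H,P,\sigma\models\mathsf{sf}(p)$ if and only if, for every $H'\equiv_PH$, the run of $p$ on $(H',\sigma)$ from $P$ is safe.

By induction on expressions and guards, $\mathsf{sf}(E)$ and $\mathsf{sf}(B)$ say that evaluation on $H$ reads only $rds(P)$. In that case, by locality, evaluation is identical on every $H'\equiv_PH$. This proves the cases $B$ and $acc(E.f,\pi)$. Together with the induction hypothesis, it also proves the case $B\to p$. The remaining case is $p_1*p_2$.

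(⇒) Let $H'\equiv_PH$. By induction, the run of $p_1$ on $H'$ from $P$ is safe. If it fails, we are done. Otherwise it ends in $P*d$, where $d=d_{p_1}(H',\sigma)$.

Let $H''$ equal $H'$ on $rds(d)$, and $H$ elsewhere. Then $H''\equiv_{P*d}H'$, so $d_{p_1}(H'',\sigma)=d$ by safety and locality. Moreover, $H''$ differs from $H$ only on $rds(d)\setminus rds(P)$. By Lemma 3.2(3), the wand in $\mathsf{sf}(p_1*p_2)$ applies, and gives $H'',P*d,\sigma\models\mathsf{sf}(p_2)$. By induction, the run of $p_2$ on $H'$ from $P*d$ is safe.

(⇐) The runs of $p_1$ are initial parts of the runs of $p_1*p_2$, so $\mathsf{sf}(p_1)$ holds by induction.

For the wand, take $P'\perp P$ and $H''\equiv_PH$ with $P'$ minimal for $p_1$ in $(H'',\sigma)$. Then $d=d_{p_1}(H'',\sigma)$ is defined, and $d\subseteq P'$. Let $H'\equiv_{P*P'}H''$. The run of $p_1$ on $H''$ from $P$ is safe and ends in $P*d$. By locality, the same holds on $H'$.

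Since $H'\equiv_PH$, our assumption shows that the run of $p_2$ on $H'$ from $P*d$ is safe. It is therefore safe from $P*P'$. As $H'$ was arbitrary, induction gives $H'',P*P',\sigma\models\mathsf{sf}(p_2)$. ∎

**Lemma 3.5** (Properties of Footprints).

*Proof.* (1) Let $c$ arise from a heap $H$ with demand $d$, and let $H'$ extend $c$. Since $p$ is self-framing, $H',d,\sigma\models p$. So $d'=d_p(H',\sigma)$ is defined, and $d'\subseteq d$. Then $H\equiv_{d'}H'$, so self-framing gives $H,d',\sigma\models p$. Hence $d\subseteq d'$.

(2) Two footprints that do not conflict have a common extension. By (1) they have the same domain, and so they are equal.

(3) A run uses values only as receivers and in equality tests, and consults $\sigma$ only on the variables of $p$. So $\theta$ maps the run on $(H,\sigma)$, step by step, to the run on $(\theta H,\sigma')$. The inverse bijection is given by $\theta^{-1}$. ∎

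**Theorem 4.4** (Complexity).

*Proof.* *Membership.* Admissible assertions are self-framing. So, by Theorem 4.3, an assertion $p$ of size $n$ has no admissible equivalent exactly when it is not self-framing or has a knot.

By Lemmas 3.2 and 3.5(1), $p$ fails to be self-framing exactly when there are $\sigma$, $H$ and $H'$ such that $d=d_p(H,\sigma)$ is defined, $H'\equiv_dH$, and $d_p(H',\sigma)$ is undefined or different from $d$.

Now let $p$ be self-framing, with a knot $K$. Choose $c_0\in K$. For each location of $c_0$ outside the core, choose a member of $K$ that omits it. There is at least one such location, since $c_0$ conflicts with the other members. Together with $c_0$, the chosen footprints number between 2 and $n+1$, and their common locations are exactly those of the core. They therefore form a knot.

In both cases, a witness consists of an environment and at most $n+1$ heaps. Their runs read or acquire $O(n^2)$ locations in total. We may set every other location to $\mathtt{null}$, and rename the values by a permutation that fixes the constants of $p$. The witness then has polynomial length, and is checked by performing the runs. The checker need not establish self-framing before accepting a knot, because an assertion that is not self-framing has no admissible equivalent in any case.

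*Hardness.* Let $\varphi$ be a propositional formula in conjunctive normal form. Represent its variables by program variables other than $x$, reading $y=0$ as "$y$ is true". For each clause $C$, let $B_C$ be the guard saying that $C$ is false. The assertion

$$G(x)*\mathop{\circledast}_C(B_C\to\mathsf{false})$$

is self-framing. If $\varphi$ is unsatisfiable, it is equivalent to $\mathsf{false}$, which is admissible. Otherwise, it has the knot of $G(x)$ at any environment satisfying $\varphi$, and so has no admissible equivalent. ∎
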